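\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop2}{Proposition}
\newtheorem{lemma2}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EOC}{\mathrm{EOC}}

\title{On the Correlation Function of Deep Neural Networks\\ on the Edge of Chaos: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide random neural network transforms the correlation between two inputs by applying, at each layer, a function $f$ determined by the activation and the initialization. The closer $f$ is to the identity, the deeper the inputs can be told apart. The main result of \citet{hayou18} states that $f$ converges uniformly to the identity when the bias variance tends to zero along the `edge of chaos'. We deduce this convergence from the triangle inequality in $L^2$ and dominated convergence. The proof never differentiates $f$, removes the assumption that $f$ is convex, and covers negative correlations. It also determines the exact scope of the result. The original conditions were meant to allow activations with a corner at the origin. We show that the conclusion fails for all of these, compute the limiting error at zero correlation, and give explicit counterexamples.
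\end{abstract}

\section{Introduction}

Whether a very deep network can be trained depends strongly on how it treats its inputs at initialization. For infinitely wide layers, the untrained network is a Gaussian process \citep{lee,matthews}, and the question reduces to iterating a variance function $F$ and a correlation function $f$. \citet{poole} and \citet{schoenholz} found that correlations survive longest for hyperparameters on a critical curve, the edge of chaos. \citet[Proposition 4]{hayou18} then gave conditions under which $f$ approaches the identity as the bias variance $\sigma_b^2$ tends to zero on this curve.

Their proof studies the shape of $f$. It uses the Gaussian derivative formula that gives $f'(1)=1$, uses convexity to reduce the problem to the value $f(0)$, and controls this value through the ratio of $\sigma_b^2$ to the limiting variance. For smooth activations, \citet[Proposition 4]{hayou19} and \citet{zhang} bound the distance to the identity by a multiple of $f''(1)$. \citet{murray} bound it for activations that are exactly linear near zero. More recently, \citet{combette} have studied correlations at the zero-bias end of the curve, and \citet{fernandez} has compared smooth and kinked activations near correlation one.

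We make two contributions. The first is a proof that needs no information about the shape of $f$. The quantity $2(1-x)$ is the squared $L^2$ distance between two standard Gaussian variables with correlation $x$, and $2(1-f(x))$ is the squared distance between their images under a rescaled activation. If the rescaled activation is close to the identity, then the two distances are close, whatever $x$ is. The second contribution is a correction. Under the conditions of \citet{hayou18}, $f$ converges to the identity exactly when the two one-sided derivatives of the activation at zero agree. Read literally, their conditions force this agreement, and we prove the result in full. Read so as to allow a corner, they do not imply the conclusion.

The ingredients are standard. Continuity of Gaussian kernels with respect to the activation in $L^2$ is used, for example, by \citet{han} for kernel approximation. Linearizing the activation at small variance is also familiar; see \citet{roberts}. We keep from \citet{hayou18} the monotonicity argument for the variance and the passage to the limit in the weight variance and the rescaled activation. Complete proofs are in the appendices.

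\section{On wide random networks and their limiting behaviour}

\subsection{Setup and notations}

We use the notation of \citet{hayou18}. A fully connected network has activation $\phi$, independent $\mathcal N(0,\sigma_w^2/N_{l-1})$ weights and independent $\mathcal N(0,\sigma_b^2)$ biases, where $N_l$ is the width of layer $l$ and $N_0=d$. Let $Z,Z_1,Z_2$ be independent $\mathcal N(0,1)$ variables and write $\|V\|=\E[V^2]^{1/2}$. For $x\in[-1,1]$, the variable
\[
Y_x=xZ_1+\sqrt{1-x^2}\,Z_2
\]
is standard Gaussian and has correlation $x$ with $Z_1$. At infinite width, an input $a\in\mathbb R^d$ produces pre-activations with variances $q^1_a=\sigma_b^2+\sigma_w^2|a|^2/d$ and $q_a^{l+1}=F(q_a^l)$, where
\[
F(x)=\sigma_b^2+\sigma_w^2\,\E[\phi(\sqrt x Z)^2].
\]
At a fixed point $q>0$ of $F$, correlations are updated by
\[
f(x)=\frac{\sigma_b^2+\sigma_w^2\,\E[\phi(\sqrt q Z_1)\phi(\sqrt q Y_x)]}{q}.
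\]

\subsection{Limiting variance and correlation function}

\begin{definition}
We write $(\sigma_b,\sigma_w)\in D_{\phi,var}$ if, for some $K>0$, there are inputs with $q_a^1\le K$ and the sequences $(q_a^l)_l$ of all these inputs converge to a common value $q$, the limiting variance. The supremum of such $K$ is $K_{\phi,var}(\sigma_b,\sigma_w)$.
\end{definition}

\begin{definition}
A pair $(\sigma_b,\sigma_w)\in D_{\phi,var}$ with limiting variance $q$ lies on the edge of chaos ($\EOC$) if
\begin{equation}\label{eq:eoc}
\sigma_w^2\,\E[\phi'(\sqrt q Z)^2]=1.
\end{equation}
\end{definition}

The following lemma is all that the proof of the main result uses about $f$. It holds on and off the EOC and requires no smoothness.

\begin{lemma}\label{lem:dist}
Let $q>0$ be a fixed point of $F$ and let $g(z)=\sigma_w\phi(\sqrt q z)/\sqrt q$. For all $x\in[-1,1]$,
\[
2(1-f(x))=\|g(Z_1)-g(Y_x)\|^2
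\qquad\text{and}\qquad
|f(x)-x|\le 4\,\|g(Z)-Z\|.
\]
\end{lemma}

The identity comes from subtracting the definition of $f$ from the fixed point equation, which cancels the bias. The bound is then the triangle inequality.

\section{Edge of Chaos}

\subsection{Convergence to the identity}

The conditions of \citet[Proposition 4]{hayou18} are the following.
\begin{itemize}
\item[(i)] $\phi(0)=0$, the right and left derivatives $\lambda=\phi'(0^+)$ and $\beta=\phi'(0^-)$ exist and are not both zero, and $|\phi(t)|\le k|t|$ for some $k$ and all $t$.
\item[(ii)] For some $A>0$, every $\sigma_b\in[0,A]$ admits a $\sigma_w>0$ with $(\sigma_b,\sigma_w)\in\EOC$.
\item[(iii)] For these pairs $F$ is non-decreasing, and its smallest fixed point $q$ tends to $0$ as $\sigma_b\to0$.
\item[(iv)] For these pairs $f$ is convex on $[0,1]$, whenever it is defined (that is, for $\sigma_b>0$).
\end{itemize}
That paper also assumes throughout that $\phi$ has a second derivative, possibly a generalized one such as the Dirac mass of ReLU. We take this to mean that $\phi''$ is a locally finite measure. Then $\phi'$ has locally bounded variation, which implies the only regularity we use:
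\begin{itemize}
\item[(R)] $\phi$ is differentiable almost everywhere, $\phi'(t)\to\lambda$ as $t\downarrow0$, and $\phi'(t)\to\beta$ as $t\uparrow0$.
\end{itemize}
The original proof also relies on (R), when it passes to the limit in \eqref{eq:eoc}. Appendix \ref{app:reg} shows that the result is false without it.

\begin{prop}[Main Result]\label{prop:main}
Assume (R) and (i)--(iii), and let $(\sigma_b,\sigma_w)$ range over the $\EOC$ with $\sigma_b\in[0,A]$.
\begin{itemize}
\item[(a)] $K_{\phi,var}(\sigma_b,\sigma_w)\ge q$.
\item[(b)] If $\lambda=\beta$, then $\displaystyle\lim_{\sigma_b\to0}\ \sup_{x\in[-1,1]}|f(x)-x|=0$.
\item[(c)] If $\lambda\ne\beta$, then $\displaystyle\lim_{\sigma_b\to0}f(0)=\frac{(\lambda-\beta)^2}{\pi(\lambda^2+\beta^2)}>0$.
\end{itemize}
\end{prop}

The original statement asserts (a), and the limit in (b) on $[0,1]$, under (i)--(iv). It does not mention the equality $\lambda=\beta$. Whether this equality is implied depends on how (ii) is read at $\sigma_b=0$, where $q=0$.

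\emph{Literal reading.} At $q=0$, equation \eqref{eq:eoc} says $\sigma_w^2\phi'(0)^2=1$. So $\phi'(0)$ exists, and $\lambda=\beta$ is part of (ii). Parts (a) and (b) then give the whole original statement, without (iv) and on a larger interval.

\emph{Wide reading.} At $q=0$, the expectation in \eqref{eq:eoc} is given its limiting value $(\lambda^2+\beta^2)/2$, so that corners are allowed. The wording of (i) indicates that this was intended. Parts (a) and (b) then prove the statement in every case where it is true, and (c) disproves it in all the others.

The proof of Proposition \ref{prop:main} is the same under both readings. As $q\to0$, the function $g$ of Lemma \ref{lem:dist} magnifies $\phi$ around the origin. It converges to a function with slopes proportional to $\lambda$ and $\beta$, and \eqref{eq:eoc} fixes the scale. When $\lambda=\beta$, the limit is the identity up to sign, and Lemma \ref{lem:dist} gives (b).

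\subsection{Activation functions with a corner}

Case (c) does occur.

\begin{prop}\label{prop:corner}
The functions $\min(|t|,1)$ and $\min(\max(t,0),1)$ satisfy (R) and, in the wide reading, (i)--(iv). As $\sigma_b\to0$ on the $\EOC$, $f(0)$ tends to $2/\pi$ for the first and to $1/\pi$ for the second.
\end{prop}

The step of the original proof that fails here is the equality $f(0)=\sigma_b^2/q$. The correct value is
\[
f(0)=\frac{\sigma_b^2}{q}+\E[g(Z)]^2,
\]
and the second term tends to zero only when $\lambda=\beta$. The constant in (c) is the value at zero of the correlation function of the Leaky ReLU with slopes $\lambda$ and $\beta$; see \citet{cho} and \citet{zhang}.

\medskip\noindent\textbf{Example: SELU.} This activation \citep{klambauer} is listed by \citet{hayou18} among those covered by their result. It has $\beta/\lambda\approx1.673$, for which the constant in (c) is about $0.038$. Hence it cannot satisfy both the conditions and the conclusion. Tanh, Swish and ELU (with parameter $1$) have $\lambda=\beta$, so this obstruction does not concern them.

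\section{Conclusion and Discussion}

Once $1-f$ is written as a squared distance, the convergence of $f$ to the identity follows from the $L^2$ convergence of the rescaled activation. Uniformity in $x$ is automatic, because the law of $Y_x$ does not depend on $x$. The derivative formula for $f$, its convexity, and the separate study of $f(0)$ and $\sigma_b^2/q$ all drop out of the proof of (b).

The argument is not designed to give sharp rates, for which we refer to the bounds of \citet{hayou19}, \citet{murray} and \citet{zhang} under their stronger assumptions. As a guide to choosing an activation, it shows that under (i)--(iii) a small bias variance brings $f$ close to the identity only if the activation is differentiable at the origin.

\begin{thebibliography}{99}

\bibitem[Cho and Saul(2009)]{cho}
Y.~Cho and L.~K. Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.

\bibitem[Combette et~al.(2026)]{combette}
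A.~Combette, N.~Pustelnik and A.~Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350, 2026.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NIPS}, 2016. arXiv:1602.05897.

\bibitem[Fernandez Sarmiento(2026)]{fernandez}
L.~Fernandez Sarmiento. Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648, 2026.

\bibitem[Han et~al.(2022)]{han}
I.~Han, A.~Zandieh, J.~Lee, R.~Novak, L.~Xiao and A.~Karbasi. Fast neural kernel embeddings for general activations. arXiv:2209.04121, 2022.

\bibitem[Hayou et~al.(2018)]{hayou18}
S.~Hayou, A.~Doucet and J.~Rousseau. On the selection of initialization and activation function for deep neural networks. arXiv:1805.08266, 2018.

\bibitem[Hayou et~al.(2019)]{hayou19}
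S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019. arXiv:1902.06853.

\bibitem[Klambauer et~al.(2017)]{klambauer}
G.~Klambauer, T.~Unterthiner, A.~Mayr and S.~Hochreiter. Self-normalizing neural networks. \emph{NIPS}, 2017.

\bibitem[Lee et~al.(2018)]{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[Matthews et~al.(2018)]{matthews}
A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. \emph{ICLR}, 2018.

\bibitem[Murray et~al.(2021)]{murray}
M.~Murray, V.~Abrol and J.~Tanner. Activation function design for deep networks: linearity and effective initialisation. arXiv:2105.07741, 2021.

\bibitem[Poole et~al.(2016)]{poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NIPS}, 2016.

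\bibitem[Roberts et~al.(2022)]{roberts}
D.~A. Roberts, S.~Yaida and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.

\bibitem[Schoenholz et~al.(2017)]{schoenholz}
S.~S. Schoenholz, J.~Gilmer, S.~Ganguli and J.~Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.

\bibitem[Zhang et~al.(2022)]{zhang}
G.~Zhang, A.~Botev and J.~Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. \emph{ICLR}, 2022. arXiv:2203.08120.

\end{thebibliography}

\appendix

\section{Proofs}

Each statement is repeated before its proof. Section \ref{app:main} is the entire proof of the main result. The later sections contain only counterexamples.

\subsection{Convergence to the identity: proofs of Lemma 1 and Proposition 1}\label{app:main}

\begin{lemma2}
Let $q>0$ be a fixed point of $F$ and $g(z)=\sigma_w\phi(\sqrt q z)/\sqrt q$. For $x\in[-1,1]$, we have $2(1-f(x))=\|g(Z_1)-g(Y_x)\|^2$ and $|f(x)-x|\le4\|g(Z)-Z\|$.
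\end{lemma2}

\begin{proof}
Put $u=\|g(Z_1)-g(Y_x)\|$ and $v=\|Z_1-Y_x\|$, so that $v^2=2(1-x)$. Subtracting the equations
\[
1=\sigma_b^2/q+\E[g(Z)^2],\qquad f(x)=\sigma_b^2/q+\E[g(Z_1)g(Y_x)]
\]
gives $u^2=2(1-f(x))$. The first equation also shows that $\|g(Z)\|\le1$. Since $Z_1$ and $Y_x$ have the law of $Z$, the triangle inequality gives $u,v\le2$ and $|u-v|\le2\|g(Z)-Z\|$. Hence
\[
|f(x)-x|=\tfrac12(u+v)|u-v|\le4\|g(Z)-Z\|.\qedhere
\]
\end{proof}

\begin{prop2}
Assume (R) and (i)--(iii). On the $\EOC$, (a) $K_{\phi,var}\ge q$ for $\sigma_b\in[0,A]$. As $\sigma_b\to0$, (b) $f(x)\to x$ uniformly on $[-1,1]$ if $\lambda=\beta$, and (c) $f(0)\to(\lambda-\beta)^2/(\pi(\lambda^2+\beta^2))$ otherwise.
\end{prop2}

\begin{proof}
\textbf{The variance.} By (i) and (R), $\phi$ is continuous at $0$ and almost everywhere, and $|\phi(t)|\le k|t|$. So $F$ is continuous by dominated convergence. It is non-decreasing, has $F(0)\ge0$ and has no fixed point below $q$. Thus $x\le F(x)\le F(q)=q$ on $[0,q]$. Every orbit starting in $[0,q]$ therefore increases to a fixed point, which must be $q$. The input $a=0$ starts at $F(0)\le q$, so $q$ is the limiting variance in \eqref{eq:eoc}, and (a) follows.

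\medskip\noindent\textbf{The correlation.} Let $\sigma_b\downarrow0$, so that $0<\sigma_b^2\le q\to0$. By \eqref{eq:eoc} and (R),
\begin{equation}\label{eq:sw}
\sigma_w^{-2}=\E[\phi'(\sqrt qZ)^2]\longrightarrow m^2,\qquad m:=\sqrt{(\lambda^2+\beta^2)/2}>0.
\end{equation}
If $\phi'$ is bounded, this is dominated convergence. In general, (R) makes $\phi'$ bounded on some $[-\delta,\delta]$, so dominated convergence applies on the event $|\sqrt qZ|\le\delta$. Fix one EOC point, with variance $q_0>0$. Comparing the two Gaussian densities on $|t|>\delta$ shows that, for $q<q_0$, the complementary event contributes at most
\[
\sqrt{q_0/q}\;e^{-\delta^2(1/q-1/q_0)/2}\;\E[\phi'(\sqrt{q_0}Z)^2].
\]
This tends to $0$, the last expectation being finite by \eqref{eq:eoc}.

By (i) and \eqref{eq:sw}, $|g(z)|\le\sigma_wk|z|$ with $\sigma_w$ bounded, and $g(z)\to g_0(z)$, where $g_0(z)=\lambda z/m$ for $z\ge0$ and $g_0(z)=\beta z/m$ for $z<0$. Dominated convergence gives
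\[
\|g(Z)-g_0(Z)\|\longrightarrow0.
\]
If $\lambda=\beta$, we may assume $\lambda>0$, since replacing $\phi$ by $-\phi$ changes neither $F$, $f$ nor the EOC. Then $g_0(z)=z$, and Lemma \ref{lem:dist} proves (b).

For (c), note that $Y_0=Z_2$, $\E[g_0(Z)^2]=1$ and $\E[\max(Z,0)]=1/\sqrt{2\pi}$. The identity of Lemma \ref{lem:dist} at $x=0$ gives
\[
f(0)=1-\operatorname{Var}g(Z)\longrightarrow1-\operatorname{Var}g_0(Z)=\E[g_0(Z)]^2=\frac{(\lambda-\beta)^2}{2\pi m^2}.\qedhere
\]
\end{proof}

\subsection{Activation functions with a corner: proof of Proposition 2}\label{app:corner}

We begin with three facts, used again in Appendix \ref{app:reg}. For $x>0$, write
\[
H(x)=\E[\phi(\sqrt xZ)^2],\qquad P(x)=\E[\phi'(\sqrt xZ)^2],\qquad e(x)=x-H(x)/P(x).
\]
First, suppose that $F$ is continuous and non-decreasing and that $\sigma_b>0$. By the argument for (a), the pair $(\sigma_b,\sigma_w)$ is on the EOC with limiting variance $q$ if and only if
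\begin{equation}\label{eq:param}
\sigma_w^2=1/P(q),\qquad \sigma_b^2=e(q),\qquad\text{and $F$ has no fixed point below $q$.}
\end{equation}
Second, for $U\sim\mathcal N(0,q)$ and Lipschitz $h$, integration by parts gives $\E[Uh(U)]=q\,\E[h'(U)]$. Third, if $\E[h(Z)^2]<\infty$ and $h$ has coefficients $(a_n)$ in the orthonormal Hermite basis, then $\E[h(Z_1)h(Y_x)]=\sum_{n\ge0}a_n^2x^n$ on $[-1,1]$ \citep[Lemma 11]{daniely}. Taking $h=g$ shows that condition (iv) always holds.

\begin{prop2}
The functions $\min(|t|,1)$ and $\min(\max(t,0),1)$ satisfy (R) and, in the wide reading, (i)--(iv). As $\sigma_b\to0$ on the $\EOC$, $f(0)$ tends to $2/\pi$ and $1/\pi$ respectively.
\end{prop2}

\begin{proof}
Let $\phi(t)=\min(|t|,1)$. Conditions (R) and (i) hold with $(\lambda,\beta)=(1,-1)$. The function $H(x)=\E[\min(xZ^2,1)]$ is bounded, concave and non-decreasing. For $\sigma_b>0$, $F$ therefore has exactly one fixed point, and the last requirement in \eqref{eq:param} follows from the first two.

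Let $U=\sqrt qZ$. Integration by parts with $h(t)=\operatorname{sign}(t)\min(|t|,1)$ gives $qP(q)=\E[|U|\min(|U|,1)]$. Subtracting $H(q)$, we obtain
\[
e(q)=\frac{\E[\max(|U|-1,0)]}{\mathbb P(|U|<1)}.
\]
As $q$ runs over $(0,\infty)$, the numerator increases strictly and continuously from $0$ to $\infty$, while the denominator decreases continuously from $1$. So $e$ is an increasing bijection of $(0,\infty)$. Each $\sigma_b>0$ thus has exactly one EOC point, and its variance $q=e^{-1}(\sigma_b^2)$ tends to $0$ with $\sigma_b$.

For $\sigma_b=0$, take $\sigma_w=1$. Then $F(x)<x$ for $x>0$, so all variances tend to $0$, and $\sigma_w^2(\lambda^2+\beta^2)/2=1$. This proves (ii) and (iii), and Proposition \ref{prop:main}(c) gives the limit $2/\pi$.

For $\min(\max(t,0),1)$, both $H$ and $P$ are halved. The same argument applies with $\sigma_w^2$ doubled and $(\lambda,\beta)=(1,0)$, and the limit is $1/\pi$.
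\end{proof}

\section{Supplementary theoretical results}\label{app:reg}

\subsection{The role of the regularity assumption}

Every continuous function has a second derivative if arbitrary distributions are allowed. The standing assumption of \citet{hayou18} cannot be understood in this vacuous sense, even for activations that are differentiable at zero.

\begin{prop}
There is an odd, non-decreasing Lipschitz function $\phi$ with $\phi'(0)=1$ that satisfies (i)--(iv) in both readings, and for which $f(x)\to(1+x)/2$ as $\sigma_b\to0$ on the $\EOC$.
\end{prop}

\begin{proof}
Let $\phi$ be odd, equal to $1$ on $[1,\infty)$, and given by
\[
\phi(t)=\max\Big(\frac1{n+1},\,2t-\frac1n\Big)\qquad\text{for }\frac1{n+1}\le t\le\frac1n,\quad n\ge1.
\]
It is continuous, with slopes $0$ and $2$, and $n/(n+1)\le\phi(t)/t\le1$ on the $n$th interval. Hence $\phi'(0)=1$, (i) holds with $k=1$, and $F$ is continuous and non-decreasing. The pair $(0,1)$ is on the EOC, since $H(x)<x$ for $x>0$.

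Almost everywhere, $\phi'^2=2\phi'$. Integration by parts with $U=\sqrt qZ$ gives
\[
qP(q)=2\,\E[U\phi(U)]\ge2H(q).
\]
It follows that $P$ is positive and continuous, that $P(q)\to2$ as $q\to0$, and that $q/2\le e(q)\le q$. By \eqref{eq:param}, every EOC point with $\sigma_b>0$ has $q\le2\sigma_b^2$, which proves (iii).

Given $\sigma_b>0$, the intermediate value theorem provides $q\in[\sigma_b^2,2\sigma_b^2]$ with $e(q)=\sigma_b^2$. Set $\sigma_w^2=1/P(q)$, which tends to $1/2$ as $\sigma_b\to0$. Differentiating the Gaussian density and using dominated convergence, we get
\[
H'(x)=\tfrac12\,\E\big[(Z^2-1)\,\phi(\sqrt xZ)^2/x\big]\longrightarrow\tfrac12\,\E[Z^4-Z^2]=1\qquad(x\to0).
\]
For small $\sigma_b$ we thus have $F'<1$ on $(0,q]$, so $F$ has no fixed point below $q$. This proves (ii), and (iv) always holds.

Finally, $\sigma_w^2\to1/2$ along the EOC, so $g(Z)\to Z/\sqrt2$ in $L^2$ by dominated convergence. The identity of Lemma \ref{lem:dist} gives $2(1-f(x))\to\frac12\|Z_1-Y_x\|^2=1-x$.
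\end{proof}

\end{document}
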